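# Exact Replay Buffers with Cube-Root Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replay buffer keeps the last $N$ items of a stream and returns a fresh random batch of $K$ of them at every step. Di Castro Shashua, Mannor and Di Castro describe this mechanism by a Markov state that contains the whole buffer. We determine how far that state can be reduced. Over an alphabet of size $D$, every mechanism that reproduces the law of the batches has at least $D^{N-1}$ states. Nevertheless, we construct one that is exact on every input and for all time, yet holds only $\min\{N,(D^2KN)^{1/3}\}$ bits, up to logarithmic factors, in expectation and with high probability. We prove a matching lower bound, which holds even if a constant error is allowed. For a fixed irreducible Markov input, $\sqrt K\,\mathrm{polylog}\,N$ bits suffice.

## 1 Introduction

A replay buffer (RB) stands between the environment and the learner in many reinforcement learning (RL) algorithms (Lin, 1993; Mnih et al., 2013). The learner sees only the sampled batches. The law of the sequence of batches is therefore all that the RB contributes to learning.

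Di Castro Shashua et al. (2022) studied this sequence as a stochastic process. They note that it need not be Markov. Their Lemma 2 shows that, for Markov input, the $N$ stored items together with the sampled indices do form a Markov chain. They use this state in their convergence analysis of an actor critic algorithm.

We ask whether a smaller state can generate the same process. The histogram of the buffer is not enough, because it does not tell which item leaves next. Maintaining the exact histogram of a binary window already takes $\Omega(N)$ bits (Datar et al., 2002). Sampling from an approximate histogram is cheaper, but it changes the law of the batches, and the errors accumulate over time.

Our contributions are:

1. A proof that the *number* of states cannot be reduced, except by dropping the oldest cell.
2. An exact mechanism whose state is nevertheless short with high probability, and a lower bound that matches it up to logarithmic factors in $N$, $K$ and $D$ simultaneously. For a fixed alphabet and batch size, the answer is $\tilde\Theta(N^{1/3})$ bits.
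3. An exact mechanism with $\tilde O(\sqrt K)$ bits for any fixed irreducible Markov input, and an input on which $\Omega(\sqrt K)$ bits are needed.

Section 2 defines the model and Section 3 states the results. Section 4 explains the construction and its use in RL. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the appendices.

## 2 Setup for Replay Buffer Emulation

### 2.1 Replay Buffer Structure and Sampling

The input $X_1,X_2,\dots$ takes values in an alphabet of size $D$. Throughout, $N\ge8$, $2\le D\le N$ and $1\le K\le N/2$.

At time $t$ the RB holds the last $\min(t,N)$ inputs. A batch of $\min(t,K)$ cells is drawn uniformly without replacement, with new randomness at each step. We write $Y_t$ for the histogram of the batch. It determines the batch average of every function $f$, which is the process studied by Di Castro Shashua et al. (2022).

### 2.2 Emulators

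**Definition 1 (Emulator).** An emulator holds a binary string $M_t$, with $M_0$ empty. On reading $X_t$, it draws the pair $(M_t,Y_t)$ from a law that depends only on $(t,M_{t-1},X_t)$.

- It is *exact* if, for every fixed input sequence, its output sequence has the same law as that of the RB.
- It is *accurate* if, for every fixed input, the two laws of $(Y_1,\dots,Y_{2N})$ are within total variation distance $1/8$.

The memory at time $t$ is the length $|M_t|$. Any randomness that the emulator wants to reuse must be stored in $M_t$. We do not restrict the computation within a step, and transition probabilities may be real numbers.

An input is *adaptive* if $X_t$ may depend on earlier inputs, earlier batches and independent randomness. This is the case in RL, where the batches change the policy.

## 3 Replay Buffer State Properties

### 3.1 Number of States

Keeping the last $N-1$ inputs gives an exact emulator. No exact emulator has fewer states.

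**Theorem 1 (Number of states).** *For every exact emulator, at least $D^{N-1}$ values of $M_N$ have positive probability on some input.*

The proof is in Appendix A.1. Thus a memory bound that holds surely is $\Omega(N\log D)$. The next results show that most of these states can be visited very rarely.

### 3.2 Memory for General Input

Define
$$\Psi=\min\{N,\ (D^2KN)^{1/3}\}.$$
For $0<\gamma\le1/2$, let $\ell=\lceil10\ln(N/\gamma)\rceil$.

**Theorem 2 (Lower bound).** *There is an absolute constant $\kappa>0$ such that every accurate emulator has $\mathbb E|M_N|\ge\kappa\Psi-1$ on some fixed input.*

**Theorem 3 (Upper bound).** *There is an exact emulator with the following property. For every input, adaptive or not, and each time $t$, we have $|M_t|=O(\ell^3\Psi)$, both in expectation and with probability at least $1-\gamma$. The implied constant is absolute.*

The proofs are in Appendices A.2 and C.2. The parameter $\gamma$ affects only the memory, and the output law has no error. Exactness for all time therefore costs only logarithmic factors more than constant accuracy for $2N$ steps. The theorems also locate the point at which compression stops being possible, namely when $D\sqrt K$ is of order $N$.

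### 3.3 Memory for Markov Input

**Theorem 4 (Markov input).**

*(a) Fix an irreducible transition matrix on the alphabet. There is an emulator that is exact on every input and has the following property. If $X$ is a Markov chain with this matrix, then at each time $|M_t|=O(\ell^3\sqrt K)$, both in expectation and with probability at least $1-\gamma$. The implied constant depends only on the matrix.*

*(b) If $X$ consists of independent fair bits, every accurate emulator has $\mathbb E|M_N|\ge\kappa\sqrt K-1$, for an absolute constant $\kappa>0$.*

The proofs are in Appendices C.3 and A.3.

Our emulators use $t$ only through counters of $O(\log N)$ bits, which can be included in $M_t$. For Markov input, $(X_t,M_t,Y_t)$ is then a homogeneous Markov chain with the correct joint law of inputs and batches. For a fixed chain and batch size, its state has expected length $O(\log^3N)$. The state in Lemma 2 of Di Castro Shashua et al. (2022) has $N$ cells.

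## 4 Emulated Replay in Reinforcement Learning

### 4.1 The Emulation Algorithm

We first explain the exponent informally, for binary input. Rearranging $b$ consecutive inputs changes the sampling probability by at most $b/N$ during the $b$ steps in which they leave the RB. These steps produce $bK$ samples, which can detect a change of order $1/\sqrt{bK}$. The statistical effect of the rearrangement is therefore about
$$\delta(b)=b^{3/2}\sqrt K/N .$$
It equals one when the buffer is cut into $(KN)^{1/3}$ intervals.

Shorter intervals have a small effect, but an exact emulator cannot ignore them. We keep a summary of each dyadic interval with probability about $\delta(b)$, decided while its data arrive. If the summary was discarded, we later sample from a default law. If it was kept, we sample from a law that overcorrects, so that the mixture of the two is exactly right. Halving $b$ doubles the number of intervals and multiplies $\delta(b)$ by $2^{-3/2}$. The expected number of summaries is therefore a convergent series.

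> **Algorithm 1: Exact replay from random summaries**
>
> 1. Cut time into blocks of length between $N/8$ and $N/4$. Store the histogram of each block.
> 2. Within a block, arrange the occurrences of each symbol in groups of geometrically increasing sizes. Keep at most five groups of each size.
> 3. For each group and dyadic time interval $v$, store a short record with the probability $\delta_v$ of Appendix B.2.
> 4. While a block leaves the RB, generate sample counts for each symbol by splitting a total count down the dyadic tree. Use the default law at nodes without a record and the correcting law at the others.
> 5. Thin these counts, and complete the batch from the histograms of the newer blocks.

Appendices B and C give the full construction, including its treatment of rare symbols and tail events.

### 4.2 Actor Critic with Emulated Samples

In a finite Markov decision process (MDP), let $X_t$ be the transition $(S_t,A_t,S_{t+1})$ and let $D$ be the number of possible transitions.

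**Corollary 1.** *Suppose an RL algorithm accesses its RB only through the batches $Y_t$. Replacing the RB by the emulator of Theorem 3 leaves the joint law of its trajectory and parameters unchanged. This applies to the linear actor critic algorithm of Di Castro Shashua et al. (2022).*

The proof is in Appendix C.4. Any convergence or finite-sample guarantee for such an algorithm carries over unchanged.

Conversely, an agent in a one-state MDP with $D$ actions can produce any input sequence. An emulator meant to serve all agents is therefore subject to Theorem 2.

## 5 Related Work

**Replay buffer analysis:** Our model and the Markov state we compare against come from Di Castro Shashua et al. (2022). Later work gives finite-time bounds for temporal difference learning with replay (Lim & Lee, 2023) and studies the dependence in replayed data (Halgryn et al., 2026). Panahi et al. (2026) obtain good empirical performance from a compressed buffer, without aiming to preserve the law of the batches.

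**Sliding windows:** Babcock et al. (2002) and Braverman et al. (2012) maintain a uniform sample of a window in small space. Jayaram et al. (2021) give exact samplers for other weightings. These guarantees concern a single window, and do not provide a fresh independent sample at every step. Tao et al. (2017) obtain independence when the queried windows have small overlap, whereas consecutive replay windows share $N-1$ cells.

We borrow the separation of the expiring block from Braverman et al., and the geometric group sizes from the exponential histograms of Datar et al. (2002).

**Channel simulation:** Exact generation from a variable-length message was studied by Kumar et al. (2014). The closest result we know is due to Choi & Li (2021). They generate $n$ independent samples from a bounded non-increasing density on $[0,1]$ using a message of expected length $O(\sqrt n\log n)$. Our central task is a discrete, streaming analogue, since the count of a symbol in an expiring block is non-increasing. Their encoder draws the samples in advance and reports the rectangles they occupy. Ours reports randomly chosen summaries of the distribution, and this gives the cube root.

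**Techniques:** Splitting counts down a dyadic tree is familiar from Komlós et al. (1975). Writing a law as a common part plus a residual is Doeblin–Nummelin splitting (Nummelin, 1978). Theorem 1 uses the rank argument for functions of Markov chains (Gilbert, 1959). The other lower bounds combine a standard hypercube construction with Fano's inequality.

## 6 Conclusions

The full buffer is minimal as a set of states, but it can be far from minimal in expected length. Up to logarithmic factors, exact replay takes $\min\{N,(D^2KN)^{1/3}\}$ bits on general input and at most $\sqrt K$ bits on a fixed irreducible Markov input. Two questions remain:

1. **Logarithms and running time.** Our constants are large, and we have not optimized the computation. We do not know whether the logarithmic factors can be removed for a fixed alphabet.
2. **Prioritized replay.** Priorities depend on future parameters, which are unknown when a record is kept or discarded. We do not know the memory needed in that setting.

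## A Proofs of the Lower Bounds

We write $\mathrm{Ent}$ for entropy in bits. Binary strings have a prefix code with lengths $2|M|+1$, so
$$\mathrm{Ent}(M)\le2\,\mathbb E|M|+1. \tag{A.1}$$

Suppose $U_1,\dots,U_J$ are independent bits, $U\to M\to\hat U$ is a Markov chain, and $\Pr(\hat U_j\ne U_j)\le1/4$ for all $j$. Data processing and Fano's inequality give
$$\mathrm{Ent}(M)\ge I(U;\hat U)\ge\sum_j I(U_j;\hat U_j)\ge\sum_j\big(\mathrm{Ent}(U_j)-0.82\big). \tag{A.2}$$

### A.1 Proof of Theorem 1

Fix $x_1$ and all inputs after time $N$. The law of $(Y_{N+1},\dots,Y_{2N-1})$ is a product $p_2\otimes\dots\otimes p_N$. Here $p_i$ is the law of the batch when the oldest stored position is $i$. It depends on $x_i,\dots,x_N$.

Fix $x_{i+1},\dots,x_N$, and write $p_i^s$ for $p_i$ when $x_i=s$. These $D$ laws are linearly independent. To see this, suppose $\sum_s\lambda_sp_i^s=0$. Taking total mass gives $\sum_s\lambda_s=0$. Taking means gives $\sum_s\lambda_s(g+e_s)=0$, where $g$ is the histogram of the other cells and $e_s$ is a unit vector. Hence $\lambda=0$.

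We claim that, for fixed $x_{i+1},\dots,x_N$, the products $p_2\otimes\dots\otimes p_i$ indexed by $(x_2,\dots,x_i)$ are linearly independent. Group a vanishing combination by the value of $x_i$. By the previous paragraph, the coefficient of each $p_i^s$ vanishes. The claim follows by induction on $i$.

Taking $i=N$ gives $D^{N-1}$ linearly independent laws. Each is a mixture of the output laws obtained by starting the emulator from the possible values of $M_N$. There must be at least $D^{N-1}$ such values. ∎

### A.2 Proof of Theorem 2

By decreasing $\kappa$, we may assume $N\ge1152$. Set
$$d=\min\Big\{D-1,\Big\lfloor\frac N{1152}\Big\rfloor\Big\},\qquad J=\Big\lfloor\min\Big\{\frac N{3d},\Big(\frac{KN}{1152\,d}\Big)^{1/3}\Big\}\Big\rfloor,\qquad h=\Big\lfloor\frac N{3dJ}\Big\rfloor .$$
All three are at least $1$. Since $D\le N$, we have $d=\Omega(D)$ and hence $dJ=\Omega(\Psi)$.

Use a filler symbol $0$ and symbols $1,\dots,d$. Cut the first $3dhJ$ positions into $J$ segments, and cut each segment into three parts of length $dh$. Reserve $h$ positions for each nonzero symbol in every first part and every last part.

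Take independent fair bits $U_{j,s}$. In segment $j$, write $s$ in its reserved positions of the first part if $U_{j,s}=0$, and of the last part otherwise. Fill all other positions up to $2N$ with $0$.

Consider the $dh$ times at which the oldest stored position lies in the middle part of segment $j$. All are later than $N$. At these times the RB contains exactly $h(J-j+U_{j,s})$ copies of $s$.

Let $T_{j,s}$ count the copies of $s$ in the corresponding batches, and put $g=dKh^2/N$. A hypergeometric variable has variance at most its mean. Thus, for the true RB,
$$\mathbb E[T_{j,s}\mid U]=g(J-j+U_{j,s}),\qquad \mathrm{Var}(T_{j,s}\mid U)\le gJ .$$
Since $h\ge N/(6dJ)$, we have $g\ge KN/(36dJ^2)\ge32J$. By Chebyshev's inequality, comparing $T_{j,s}$ with $g(J-j+\frac12)$ recovers $U_{j,s}$ with error probability at most $4J/g\le1/8$.

For an accurate emulator the error probability is at most $1/4$. Its outputs after time $N$ depend on $U$ only through $M_N$. By (A.2), $\mathrm{Ent}(M_N)\ge0.18\,dJ$. Now apply (A.1), and fix a value of $U$ for which the expected length is at least its average. ∎

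### A.3 Proof of Theorem 4(b)

Let $w=\lceil CN/\sqrt K\rceil$ for a large absolute constant $C$. Place $J=\lfloor(N-1)/(2w)\rfloor$ disjoint segments of length $2w$ in positions $2,\dots,N$. For a segment with bits $\xi_1,\dots,\xi_{2w}$, define
$$\Delta=\sum_{u=1}^w\sum_{i=u}^{u+w-1}\xi_i=\sum_i\min(i,2w-i)\,\xi_i,\qquad U=\mathbf 1\{\Delta>\mathbb E\Delta\}.$$
Then $\mathrm{Var}\,\Delta\ge w^3/12$, and all weights are at most $w$. By the Berry–Esseen theorem, the distribution function of the standardized $\Delta$ is within $O(w^{-1/2})$ of the normal one. Note that $w\ge C$.

Let $T_u$ be the number of ones in the batch when $\xi_u$ is the oldest stored bit. Given the input, the true RB satisfies
$$\mathbb E\Big[\frac NK\sum_{u=1}^w(T_u-T_{u+w})\Big]=\Delta-\Delta',$$
where $\Delta'$ is a function of the inputs after time $N$. Adding $\Delta'$ gives an unbiased estimate of $\Delta$ with conditional variance at most $2wN^2/K\le2w^3/C^2$.

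For large $C$, Chebyshev's inequality and the normal approximation show that this estimate recovers $U$ with error probability at most $1/8$. They also give $\mathrm{Ent}(U)\ge0.95$. For an accurate emulator the error probability is at most $1/4$.

The $J$ bits $U$ are independent. The inputs after time $N$ are independent of $(X_1,\dots,X_N,M_N)$, so (A.2) applies. It gives $\mathrm{Ent}(M_N)\ge0.13J$. Since $J+1=\Omega(\sqrt K)$, inequality (A.1) completes the proof. ∎

## B Coding a Single Group

### B.1 Preliminaries

We use three standard facts.

- **(F1)** If $Z$ is a sum of independent Bernoulli variables, then $\Pr(\sqrt Z>\sqrt{\mathbb EZ}+\lambda)\le e^{-\lambda^2}$. This is Chernoff's bound combined with $z\ln(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$.
- **(F2)** If $k$ is hypergeometric with $n$ draws, then $\Pr(|k-\mathbb Ek|>w)\le2e^{-2w^2/n}$ (Hoeffding, 1963).
- **(F3)** If two laws $P,Q$ are positive on the same finite set and $\ln(P/Q)$ varies by at most $\delta$, then $P\ge(1-\delta)Q$. Indeed, the ratio is at least $1$ somewhere, so it is at least $e^{-\delta}$ everywhere.

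Let $m$ be the power of two in $(N/8,N/4]$, and let $q=4K/(3N)$. Then $q\le2/3$ and $qm\le K$. Let $C_0,C_1$ be sufficiently large absolute integers. Fix an integer $H\ge H_0:=C_0\ell$.

A *coder* first reads, in order, a sequence $0=z_1\le\dots\le z_m\le H$ with increments in $\{0,1\}$. Later it must output, in order, independent variables
$$\mathrm{Bin}(2H-z_u,\,q),\qquad u=1,\dots,m. \tag{B.1}$$

It has access to a real-valued *predictor* $\hat z$, which is a deterministic function of the input. Once position $u$ has been read, $\hat z_1,\dots,\hat z_u$ can be recovered from a stored description. We account for that description separately.

### B.2 The Tree

Let $b_0$ be the largest power of two with $b_0\le m$ and $qb_0H\le\ell$. If there is none, let $b_0=1$. Consider the tree of dyadic subintervals of $\{1,\dots,m\}$ whose leaves have length $b_0$. Then
$$qbH>\ell\ \text{ for each internal node of length } b,\qquad qb_0H\le\ell\ \text{ if } b_0>1. \tag{B.2}$$

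Let $\bar u$ be the last position in the leaf containing $u$. Put $c_u=2H-z_{\bar u}$ and $\hat c_u=2H-\hat z_{\bar u}$. The variable in (B.1) is the sum of independent $\mathrm{Bin}(c_u,q)$ and $\mathrm{Bin}(z_{\bar u}-z_u,q)$ variables.

The second summands are drawn during reading. Whenever $z$ increases between positions $i$ and $i+1$ of one leaf, flip a $q$-coin for each $u\le i$ in that leaf. Store the nonzero totals. The expected number of successes is at most $q(b_0-1)H\le\ell$.

It remains to generate the law $P=\bigotimes_u\mathrm{Bin}(c_u,q)$. Think of $c_u$ cells above position $u$, each marked independently with probability $q$. Let $A_v=\sum_{u\in v}c_u$. For an internal node, let $A,B$ be the sums of $c$ over its two halves, and let $\hat A,\hat B$ be those of $\hat c$.

The law $P$ can be generated from the top down. The count at the root is $\mathrm{Bin}(A_{\rm root},q)$. Given the count $n$ at a node $v$, we draw from the following law $P_v$:

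- At an internal node, the left count $k$ has probability proportional to $\binom Ak\binom B{n-k}$.
- At a leaf, the counts $(k_u)$ with sum $n$ have probability proportional to $\prod_{u\in v}\binom{c_u}{k_u}$.

Define the prediction errors
$$\varepsilon_v=\max_{u\in v}\frac{|c_u-\hat c_u|}H,\qquad E_v=|(A-B)-(\hat A-\hat B)|+\varepsilon_v|A-B|,$$
where $E_v$ is used only for internal nodes.

A leaf of length one requires no draw, and we give it $\delta_v=0$. For any other node, set $\delta_v=1$ if $\varepsilon_v>1/100$. Otherwise set
$$\delta_v=\begin{cases}\min\Big\{1,\ C_1\Big(E_v\sqrt{\dfrac{\ell q}{bH}}+\ell q\,\varepsilon_v\Big)\Big\}&\text{for an internal node of length } b,\\[2mm] \min\{1,\ C_1\ell^2\varepsilon_v/H\}&\text{for a leaf.}\end{cases} \tag{B.3}$$

Call a count $n\le A_v$ *moderate* at $v$ if $\sqrt n\le\sqrt{qA_v}+20\sqrt\ell$.

### B.3 A Single Node

**Lemma 1.** *Let $n$ be moderate at $v$. There is an event $G_v$ with $P_v(G_v)\ge1-2e^{-\ell}$ on which the counts of the children of $v$, if any, are moderate. If $\delta_v<1$, then*
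$$P_v(\cdot\mid G_v)\ge(1-\delta_v)\,Q_v$$
*for a law $Q_v$ that depends only on $v$, $n$ and $\hat c$.*

*Proof.* The cases of $n=0$ and of a leaf of length one are trivial.

**Leaves.** By (B.2), $n\le(\sqrt2+20)^2\ell\le460\ell\le H/4$. Let $G_v$ be the sure event. Write $c,\hat c$ for the constant values on the leaf.

If $\delta_v<1$, let $Q_v$ be proportional to $\prod_u\binom{\hat c}{k_u}$, using generalized binomial coefficients. Then $P_v/Q_v$ is proportional to
$$\prod_u\prod_{j<k_u}\frac{1-j/c}{1-j/\hat c}.$$
The logarithm of each of these $n$ factors has absolute value at most $2n|1/c-1/\hat c|\le3n\varepsilon_v/H$. Hence $\ln(P_v/Q_v)$ varies by at most $6n^2\varepsilon_v/H\le\delta_v$. Apply (F3).

**Internal nodes.** We have $A,B\in[bH/2,bH]$, so $p=A/(A+B)$ lies in $[1/3,2/3]$. By (B.2),
$$n\le2qA_v+800\ell\le804\,qbH .$$
Put $w=\sqrt{\ell n}$. If $0\le k\le n$ and $|k-np|\le3w$, then
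$$\sqrt k\le\sqrt{np}+3\sqrt\ell\le\sqrt{qA}+\big(20\sqrt{2/3}+3\big)\sqrt\ell\le\sqrt{qA}+20\sqrt\ell .$$
The same holds for $n-k$ and $B$, so both counts are moderate. Since $q\le2/3$ and $A,B\ge C_0\ell$, it also follows that
$$k\le3A/4,\qquad n-k\le3B/4. \tag{B.4}$$
If $\delta_v=1$, take $G_v=\{|k-np|\le w\}$ and use (F2).

Now suppose $\delta_v<1$. Put $\alpha=A-\hat A$, $\beta=B-\hat B$ and $\hat p=\hat A/(\hat A+\hat B)$. Then $|\alpha|,|\beta|\le\varepsilon_vbH/2\le bH/200$, and
$$2(p-\hat p)=\frac{\alpha-\beta}{\hat A+\hat B}-\frac{(A-B)(\alpha+\beta)}{(A+B)(\hat A+\hat B)} .$$
Thus $|p-\hat p|\le E_v/(bH)$. By (B.3),
$$n|p-\hat p|\le29\sqrt n\,E_v\sqrt{q/(bH)}\le w .$$

Take $G_v=\{0\le k\le n:\ |k-n\hat p|\le2w\}$. It contains every $k\in\{0,\dots,n\}$ within $w$ of $np$, so (F2) gives the probability bound. All its elements are within $3w$ of $np$, so they give moderate counts and satisfy (B.4).

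Let $Q_v(k)$ be proportional to $\binom{\hat A}k\binom{\hat B}{n-k}$ on $G_v$. Both laws are positive there by (B.4). Suppose $k,k+1\in G_v$, and let $k'=n-k-1$. From $k$ to $k+1$, the function $\ln(P_v/Q_v)$ changes by
$$\ln\frac{A-k}{B-k'}-\ln\frac{\hat A-k}{\hat B-k'}=\frac\alpha a-\frac\beta{a'}=\frac{\alpha-\beta}a+\frac{\beta(a'-a)}{aa'} .$$
The first equality is the mean value theorem. In it, $a=A^*-k$ and $a'=B^*-k'$ for some $(A^*,B^*)$ on the segment from $(\hat A,\hat B)$ to $(A,B)$.

By (B.4), $a,a'\ge bH/10$. Since $n|2p-1|\le|A-B|$,
$$|a'-a|\le|A^*-B^*|+|2k+1-n|\le2|A-B|+|\alpha-\beta|+6w+1 .$$
Each change is therefore $O\big((E_v+\varepsilon_vw)/(bH)\big)$.

The interval $G_v$ has diameter at most $4w$, and $w=O(\sqrt{\ell qbH})$. So on $G_v$ the function $\ln(P_v/Q_v)$ varies by
$$O\Big(E_v\sqrt{\frac{\ell q}{bH}}+\ell q\,\varepsilon_v\Big).$$
This is at most $\delta_v$ when $C_1$ is large. Apply (F3). ∎

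### B.4 The Coder

**Lemma 2.** *For every predictor, there is a coder whose output has exactly the law (B.1). Let $\mu=\sum_v\delta_v$. Except with probability $Ne^{-\ell}$, the coder uses $O(\ell\mu+\ell^2)$ bits throughout. It always uses $O(N\ell^2)$ bits.*

*Proof.* **Ordinary mode.** The coder stores $A_{\rm root}$. When it finishes reading a node $v$, it stores a *record* with probability $\delta_v$, independently for different nodes. The record contains:

- the name of $v$;
- the sums $A,B$, or the value of $c$ if $v$ is a leaf;
- a position attaining $\varepsilon_v$, together with the value of $c$ there.

This takes $O(\log N)$ bits. During reading, the same data are maintained for one unfinished node per level.

To produce its output, the coder draws the root count conditioned on being moderate. It then traverses the tree depth first, from left to right. At a node without a record we have $\delta_v<1$, and the coder draws from $Q_v$. At a node with a record, it can compute $\delta_v$, $P_v$ and $G_v$, and it draws from
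$$\frac{P_v(\cdot\mid G_v)-(1-\delta_v)Q_v}{\delta_v},$$
omitting the second term if $\delta_v=1$. By Lemma 1, this is a probability law and all counts remain moderate.

The decision to store the record of $v$ is independent of all draws made before $v$ is reached. Averaged over that decision, the draw at $v$ has law $P_v(\cdot\mid G_v)$.

Let $\tilde P$ be the resulting output law, which is determined by $z$ and $\hat z$. An output vector determines every count in the tree, so its probability is the product of the probabilities of the individual draws. At most $m$ draws have been conditioned. By (F1) and Lemma 1, each conditioning event has probability at least $1-2e^{-\ell}$. Hence
$$P\ge(1-\rho)\tilde P,\qquad\text{where }\rho=2me^{-\ell}.$$

**Raw mode.** Before reading, the coder selects raw mode with probability $\rho$ and ordinary mode otherwise. In raw mode it stores all of $z$, and then draws and stores an entire output vector from $(P-(1-\rho)\tilde P)/\rho$. The mixture of the two modes is exactly $P$. Adding the independent summands stored in Appendix B.2 gives (B.1).

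**Memory.** In ordinary mode the traversal keeps $O(\log N)$ pending counts and the $O(\ell)$ nonzero counts of the current leaf. By (F1), there are at most $2\mu+2\ell$ records and at most $4\ell$ stored successes, except with probability $2e^{-\ell}$. The total exceptional probability is $\rho+2e^{-\ell}\le Ne^{-\ell}$. The sure bound holds because there are only $O(N)$ nodes and positions. ∎

## C Proofs of the Upper Bounds

### C.1 An Exact Emulator

Cut time into blocks of length $m$, and number the positions in each block from $1$ to $m$. The RB meets at most nine blocks. For each of these we store the data below, and we erase them when the block has left the RB.

**Stored data.** Fix a block and a symbol. Store the number $F$ of its occurrences so far and the positions of the last $2H_0$ of them.

For each size $H=2^jH_0\le m$, let group $a=0,1,\dots$ consist of the occurrences of ranks $aH+1,\dots,(a+1)H$. Run an independent coder for each group, with $z_u$ equal to the number of the group's occurrences strictly before position $u$. Keep this coder only while
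$$aH\le F<(a+5)H .$$
Thus at most five coders of each size are kept.

Let $i_0$ be the position of occurrence $aH$, with $i_0=0$ if $a=0$. Let $i_1$ be the position of occurrence $(a+1)H$, with $i_1=m$ if the block has no such occurrence. Store these positions and call $(i_0,i_1]$ the *span* of the group.

Both predictors used below satisfy $\hat z_u=z_u=0$ for $u\le i_0$. Nodes completed by then have $\delta_v=0$, so the coder can be started at position $i_0$ without any earlier data.

**Counts for one symbol.** Suppose $t\ge N$ and the oldest cell of the RB is position $u$ of its block. That block has been read completely. At this step, all its coders produce their $u$-th outputs. Let $F_u$ be the number of occurrences of the symbol at positions $u,\dots,m$. We generate a $\mathrm{Bin}(F_u,q)$ variable.

The stored positions tell us whether $F_u<2H_0$. In that case they determine $F_u$, and we draw directly.

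Otherwise, some kept group has $u$ in its span and satisfies $(a+2)H\le F$. To see this, choose the size $H$ with $2H\le F_u<4H$, and the index $a$ with $aH\le F-F_u<(a+1)H$. Then $u$ lies in the span of this group, and $(a+2)H\le F<(a+5)H$.

Among all such kept groups, take the one of smallest size. Add an independent $\mathrm{Bin}(F-(a+2)H,q)$ variable to the output of its coder. The sum is binomial with parameter
$$(2H-z_u)+F-(a+2)H=F-aH-z_u=F_u .$$
The choice of coder depends only on the input. By Lemma 2, for a fixed input these variables are independent across symbols and times.

**The batch.** Let $R=m-u+1\le N/4$ be the number of remaining cells of the oldest block. The counts just generated are distributed as the histogram obtained by marking each of these cells independently with probability $q$. Their total $Z$ is $\mathrm{Bin}(R,q)$.

Let $V$ be the number of cells that a true batch takes from this block. If we inspect the $R$ cells one at a time, each belongs to the batch with conditional probability at most $K/(N-R)\le q$. Hence there is a coupling with $V\le Z$, and it does not depend on the data.

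Draw $V$ given $Z$ from this coupling, and select $V$ of the marked items uniformly without replacement. By symmetry, given $V$, this selects a uniform $V$-subset of the $R$ cells. Complete the batch with $K-V$ items drawn without replacement from the other $N-R$ cells. Both selections need only histograms, which are available.

The resulting batch has the correct law, independently at each time. For $t<N$, we sample directly from the stored histograms. The emulator is therefore exact. It remains to choose the predictors and bound the memory.

### C.2 Proof of Theorem 3

If $D^2K>N^2$, then $\Psi=N$ and we store the buffer itself. So assume $D^2K\le N^2$, which gives $D\sqrt K\le\Psi$.

Let $r=100\lceil\sqrt K\rceil$, and use the predictor
$$\hat z_u=\frac Hr\Big\lfloor\frac{rz_u}H\Big\rfloor .$$
It is described by the first positions at which $z$ reaches each multiple of $H/r$. This takes $O(\ell\sqrt K)$ bits, and $\varepsilon_v\le1/r$ for every node. If a block is unfinished, extend each $z$ as a constant for the purpose of the following bounds. This does not affect completed nodes.

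Let $h=\min(F,H)$. Both $c$ and $\hat c$ are non-increasing, with total decrease at most $h$. Therefore $\sum_{|v|=b}E_v\le2bh$ at each internal level. There are $m/b$ nodes at that level, so the terms involving $E_v$ contribute to $\mu$ at most
$$\sum_{b\text{ dyadic}}\min\Big\{\frac mb,\ 2C_1h\sqrt{\frac{\ell qb}H}\Big\}=O\Big(\Big(\frac{\ell Kh^2}H\Big)^{1/3}\Big).$$
Here we split the sum where the two expressions are equal and summed two geometric series.

The terms $\ell q\varepsilon_v$ contribute $O(m\ell q/r)=O(\ell\sqrt K)$. By (B.2), there are at most $1+2qmH/\ell$ leaves, so the leaves also contribute $O(\ell\sqrt K)$. By Lemma 2, outside its exceptional event one coder uses
$$O\big(\ell^{4/3}(Kh^2/H)^{1/3}+\ell^2\sqrt K\big)$$
bits.

The quantity $h^2/H$ decreases geometrically on both sides of $H=F$. Summing over the $O(\ell)$ sizes gives $O(\ell^{4/3}(KF)^{1/3}+\ell^3\sqrt K)$ bits per symbol and block. This also covers the stored counts and positions.

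By concavity, the sum of $F^{1/3}$ over the symbols of a block is at most $D^{2/3}N^{1/3}$. The total memory is therefore
$$O\big(\ell^{4/3}(D^2KN)^{1/3}+\ell^3D\sqrt K\big)=O(\ell^3\Psi).$$

A block is read completely before any of its coders affects a batch. Even for adaptive input, its contents are therefore independent of the random numbers used to code it. We may thus apply Lemma 2 to each block conditionally on its contents.

At most $45N^2$ coders are kept at any time. The probability that any of them is exceptional is at most $45N^3e^{-\ell}\le\gamma N^{-7}/2$. The memory is always $O(N^3\ell^2)$, so the bound in expectation follows as well. ∎

### C.3 Proof of Theorem 4(a)

In this proof, constants may depend on the transition matrix. Fix a symbol $s$ with stationary probability $\nu>0$. For a group with span $(i_0,i_1]$, use
$$\hat z_u=\begin{cases}0&u\le i_0,\\ \nu(u-1-i_0)&i_0<u\le i_1,\\ H&u>i_1.\end{cases}$$
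This predictor is described by $i_0$ and $i_1$ and is available during reading. It equals $z$ outside the span. By Appendix C.1, the emulator is exact on every input.

Let $\mathsf P$ be the transition matrix. By irreducibility, the Poisson equation $\mathbf 1_s-\nu=g-\mathsf Pg$ has a solution $g$. A sum of the terms $\mathbf 1\{X_i=s\}-\nu$ over an interval is therefore a martingale with bounded increments plus a bounded term. Azuma's inequality gives $\sigma=O(\sqrt\ell)$ such that each interval $I$ satisfies
$$\Big|\sum_{i\in I}\big(\mathbf 1\{X_i=s\}-\nu\big)\Big|\le\sigma\sqrt{|I|} \tag{C.1}$$
except with probability $2e^{-\ell}$. Except with probability $2N^3e^{-\ell}$, this holds for all symbols and all intervals inside the blocks that meet the RB, including the unread part of the newest block. Assume that it does.

A span of length $L$ contains at most $H$ occurrences. By (C.1), $\nu L\le H+\sigma\sqrt L$, so
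$$L\le2H/\nu+\sigma^2/\nu^2=O(H).$$
Consequently $\varepsilon_v\le\sigma\sqrt L/H=O(\sqrt{\ell/H})$. We enlarge $C_0$, depending on the matrix, so that this is at most $1/100$.

Nodes disjoint from the span have $\delta_v=0$. At most two nodes per level meet the span without being contained in it. They contribute $O(\ell)$ to $\mu$ in total.

Now consider internal nodes of length $b$ inside the span. There are $O(H/b)$ of them, and $b=O(H)$. By (C.1), $z-\hat z$ varies by at most $\sigma\sqrt b$ on such a node. Also $|A-B|\le b^2$. Hence
$$E_v\le\sigma b^{3/2}+\varepsilon_vb^2=O(\sqrt\ell\,b^{3/2}).$$
The terms involving $E_v$ therefore contribute $O(\ell\sqrt{qH})$ per level. The terms $\ell q\varepsilon_v$ contribute $O(\ell^{3/2}q\sqrt H)$ altogether.

By (B.2), at most $1+2LqH/\ell$ leaves lie inside the span. They contribute $O(1+\ell^{3/2}q\sqrt H)$. Since $q\le1$, we obtain
$$\mu=O\big(\ell+\ell^2\sqrt{qH}\big).$$

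The sizes $H\le m$ form a geometric sequence, so $\sum_H\sqrt{qH}=O(\sqrt K)$. Lemma 2 now gives total memory $O(\ell^3\sqrt K)$, except with probability $47N^3e^{-\ell}\le\gamma N^{-7}$. The bound in expectation follows as in Appendix C.2. ∎

### C.4 Proof of Corollary 1

Treat the agent and the environment as one process that chooses each input from the past and its own randomness. Condition on that randomness. The inputs and parameters are then deterministic functions of the earlier batches.

A finite batch sequence $y_1,\dots,y_T$ determines the inputs $x_1,\dots,x_T$. Its probability equals the probability of the outputs $y_1,\dots,y_T$ on that fixed input. By exactness, this is the same for the emulator and the RB. Averaging over the conditioned randomness proves the claim.

In the linear actor critic algorithm, each update is an average over the sampled transitions. It is therefore a function of $Y_t$ and the current parameters, and the claim applies. ∎
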